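# Dispersion of Smooth Noisy Permutation Channels of Growing Rank, and the Capacity of Gaussian Permutation Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a noisy permutation channel with a fixed strictly positive matrix, the error probability affects the maximal log code size only through a bounded term. We show that a normal approximation holds once the number of resolvable dimensions grows with the blocklength $n$. Consider a strictly positive channel on general alphabets that satisfies integrability and smoothness conditions, and whose *effective rank* $r_n$ tends to infinity slowly and regularly. We prove that

$$\log M^*(n,\epsilon)=C_n+\sqrt{r_n/2}\;\Phi^{-1}(\epsilon)+o(\sqrt{r_n}),$$

where $C_n$ is the maximal mutual information of the permuted block. We also determine $C_n$ to first order and obtain the strong converse. We then treat additive Gaussian noise of unit variance. Under a peak constraint, $C_n\sim(\log n)^2/(4\log\log n)$ and $r_n\sim\log n/\log\log n$, and the input set enters $C_n$ at lower order through its logarithmic capacity. Under an average power constraint $P$ on each codeword, $\log M^*\sim\kappa(nP)^{1/3}$ for every $\epsilon\in(0,1)$. Here $\kappa$ is a positive absolute constant given by a limiting formula.

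## I. Introduction

A *noisy permutation channel* [1] corrupts $n$ transmitted symbols independently and delivers the results in a uniformly random order. The receiver therefore learns only the multiset of outputs.

The model was proposed for networks that reorder packets and for DNA storage, and it has mostly been studied on finite alphabets. With real symbols it also describes molecular communication, where identical particles are released at chosen times and the receiver observes their sorted arrival times [7], [8]. Additive Gaussian noise is among the extensions suggested in [1].

For a fixed strictly positive matrix of rank $r+1$, Makur [1] showed that $(\frac r2-o(1))\log n$ nats can be sent reliably. Tang and Polyanskiy [2] proved the matching converse. Feng et al. [3] asked for second-order asymptotics in the sense of [9]. They defined an $\epsilon$-dispersion through divergence covering and gave an upper bound containing a term $\sqrt{nV_\epsilon}\,\Phi^{-1}(\epsilon)$. Achievability bounds followed in [4], and [5] proved that $\log M^*(n,\epsilon)=\frac r2\log n+O(1)$, with explicit bounds on the constant. For general alphabets, Han and Niles-Weed [6] compared the permuted output with an i.i.d. sample. They deduced an upper bound on the mutual information in terms of a covering number.

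Two questions remain. The first is whether permutation channels have a dispersion at all. The second-order term of [3] is bounded in $n$, so it is smaller than the $O(\log\log n)$ remainder that accompanies it. By [5], no diverging term of this kind exists for a fixed strictly positive matrix. The second question concerns continuous inputs. To our knowledge, no coding theorem with matching constants is available for them, even with Gaussian noise.

We prove the following results.

- For the regular channels of Definition 1, we prove a normal approximation with matching achievability and converse (Theorem 1). The block dispersion is half the effective rank. The first-order term is $\frac12\int_1^n r(t)\,dt/t$, where $r(t)$ is the effective rank at resolution $t^{-1/2}$. This has the formula $\frac r2\log n$ as its constant-rank counterpart.
- Gaussian noise is regular when the inputs lie in a compact set with nonempty interior, or in a compact subset of the line of positive logarithmic capacity. We find the capacity and the dispersion explicitly, together with a finer expansion of $C_n$ for scalar inputs (Theorem 2).
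- For scalar Gaussian noise under an average power constraint, we prove a coding theorem and a strong converse on the scale $n^{1/3}$ (Theorem 3). The constant is expressed through the peak-constrained capacities.

Several ideas come from earlier work. The value $1/2$ per dimension is the dispersion of the Gaussian channel without an input constraint [10]. The corresponding chi-square fluctuation in a fixed parametric family is due to Clarke and Barron [11]. Our local approximation is a quantitative form of Le Cam's local asymptotic normality [12]. Using the output distribution of the code together with the Poincaré inequality follows Polyanskiy and Verdú [13], who build on Augustin's converse. The scale $\log n/\log\log n$ and the use of moments are familiar for Gaussian mixtures [14], [15]. Entropy bounds for such mixtures, combined with [6], already give an upper bound of the right order on the peak-constrained $C_n$.

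The main difficulty in Theorem 1 is that some directions are only partly resolved. They can carry much more than $\sqrt{r_n}$ nats, so covering and packing estimates are too coarse. We use convexity to compare the channel, from both sides, with one and the same union of Gaussian channels with product input sets. The partly resolved directions then contribute equally to both bounds, and their information never has to be evaluated.

Section II describes the model. Section III develops the normal approximation, and Section IV treats Gaussian noise. Section V concludes. Longer proofs are in the appendices.

### A. Notation

Logarithms are natural, and $\log_+z=\max\{\log z,0\}$. We write $|\cdot|$ for the Euclidean norm, the operator norm, or the size of a multiset. The normal law is $\mathsf N(\cdot,\cdot)$, and $\Phi$ is the standard normal distribution function. The symbols $\mathrm{TV}$, $\mathrm{KL}$ and $\chi^2$ denote total variation, Kullback–Leibler divergence and chi-square divergence. Constants $K$ and $C$ do not depend on $n$ and may change between statements. Estimates are asserted for sufficiently large $n$.

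## II. System Model and Preliminaries

### A. Noisy Permutation Channels

Let $W=(W_x)$ be a channel between standard Borel spaces $\mathcal X$ and $\mathcal Y$. Given the input $x^n$, the permuted output $Y^n$ has law

$$P_{x^n}=\frac1{n!}\sum_{\sigma}W_{x_{\sigma(1)}}\times\cdots\times W_{x_{\sigma(n)}},$$

where the sum is over all permutations. Let $\mathcal P$ be the set of finitely supported distributions on $\mathcal X$. If the inputs are i.i.d. with law $\mu\in\mathcal P$, the output law is $(\mu W)^n$.

Suppose that the $W_x$ have jointly measurable densities $g_x$ with respect to a probability measure $\lambda$. Write $g_\mu=\int g_x\,d\mu(x)$, and let $\|\cdot\|$ be the norm of $L^2(\lambda)$.

The **effective rank** $r(t)$ is the least dimension of an affine subspace of $L^2(\lambda)$ that passes within $t^{-1/2}$ of every $g_x$. We put $r_n=r(n)$. For a fixed finite matrix, $r(t)=\operatorname{rank}(W)-1$ for large $t$.

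**Definition 1.** The channel, which may depend on $n$, is *regular* if the following conditions hold.

**(A1) Positivity.** There are a function $G\ge1$ and a constant $K_0$ such that $1/G\le g_x\le G$ for all $x$, and $\int G^3d\lambda\le K_0$.

**(A2) Smoothness.** There are a number $L=n^{o(1)}$ and a set $\mathcal Y_n$ such that $G\le L$ on $\mathcal Y_n$ and $\int_{\mathcal Y\setminus\mathcal Y_n}G^3d\lambda\le n^{-4}$. There is also a linear space $\mathcal F_n$ of functions vanishing off $\mathcal Y_n$, containing $1_{\mathcal Y_n}$, such that

$$\sup|f|\le L\|f\|\quad(f\in\mathcal F_n),\qquad \inf_{f\in\mathcal F_n}\sup_{\mathcal Y_n}|g_x-f|\le n^{-2}\quad(x\in\mathcal X).$$

**(A3) Regular growth.** We have $r_n\to\infty$, and $r(t_n)/r_n\to1$ whenever $\log t_n/\log n\to1$.

If $W$ depends on $n$, then $\lambda$, $G$ and $r(\cdot)$ refer to the $n$th channel, while $K_0$ is fixed.

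*Remark 1.* Conditions (A1) and (A2) hold for any fixed kernel with outputs on a torus whose densities are bounded below and have derivatives of every order bounded uniformly in $x$. One takes trigonometric polynomials of degree $n^{o(1)}$. They also hold for matrices with $|\mathcal Y|=n^{o(1)}$ whose entries lie within a constant factor of $1/|\mathcal Y|$. One takes $\lambda$ uniform and $\mathcal F_n$ the space of all functions. For such matrices, (A3) holds if $r(\sqrt n)=\operatorname{rank}(W)-1\to\infty$.

### B. Codes for Noisy Permutation Channels

A code consists of $M$ codewords in $\mathcal X^n$ and disjoint decoding sets $\mathcal D_1,\dots,\mathcal D_M\subset\mathcal Y^n$. Let $M^*(n,\epsilon)$ be the largest size of a code with average error probability at most $\epsilon$. Randomized encoders and decoders do not change $M^*$, since their randomness can be fixed. We define

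$$C_n=\sup_{P_{X^n}}I(X^n;Y^n).$$

### C. Preliminaries

Consider any channel with input $S$ and output $O$. Call $\Lambda(s,o)$ a *metric* if $\mathbb E\,e^{\Lambda(S,o)}\le1$ for every $o$. The information density is an example. Shannon's random coding argument with threshold decoding [16] gives, for every $\gamma$ and every $\delta>0$, a code with

$$M\ge\delta e^\gamma,\qquad P_e\le\mathbb P[\Lambda(S,O)\le\gamma]+\delta.\tag{1}$$

The Donsker–Varadhan inequality gives

$$I(S;O)\ge\mathbb E\,\Lambda(S,O).\tag{2}$$

We use the following theorem of Han and Niles-Weed [6, Theorem 1.2(3)]. If $\chi^2(W_x\|W_{x'})\le K_0$ for all $x,x'$, and $x^n$ has empirical distribution $\mu$, then

$$1+\chi^2\big(P_{x^n}\|(\mu W)^n\big)\le(1+K_0)^{1+K_0}.$$

Its hypothesis follows from (A1). By Cauchy–Schwarz,

$$P_{x^n}(\mathcal A)^2\le K\,(\mu W)^n(\mathcal A).\tag{3}$$

The event $\mathcal A$ may also depend on independent randomness.

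A *covering* is a finite set $\mathcal N$ of distributions on $\mathcal Y$ such that $\min_{Q\in\mathcal N}\chi^2(\mu W\|Q)\le1/n$ for all $\mu\in\mathcal P$. The next lemma is a version of the covering converses in [2], [3], [5], [6].

**Lemma 1.** *Assume (A1). Let $\mathcal N$ be a covering, and let $\bar Q$ be the average of $Q^n$ over $Q\in\mathcal N$. For all $x^n$, all events $\mathcal A$ and all $\beta\in(0,1)$,*

$$P_{x^n}(\mathcal A)^4\le K|\mathcal N|\,\bar Q(\mathcal A),\qquad M^*(n,1-\beta)\le K|\mathcal N|\beta^{-4}.$$

*Proof.* If $Q$ is the center for $\mu W$, then $(\mu W)^n(\mathcal A)^2\le(1+1/n)^nQ^n(\mathcal A)$. Together with (3), this gives the first bound. Sum it over the decoding sets and apply Jensen's inequality to get the second. ∎

## III. Normal Approximation for Noisy Permutation Channels

Throughout this section $W$ is regular. Subsection A approximates the channel locally by a Gaussian channel. Subsection B assembles the local channels into matching bounds, and Subsection C states the main result.

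Enlarge $L$ so that $L\ge\log n$. We write $\tilde O(z)$ for a quantity of norm at most $L^Cz$. Define $\tau$ by $\log\tau=\sqrt{\log L\,\log n}$. Then $\tau=n^{o(1)}$, and $\tau$ eventually exceeds every fixed power of $L$.

### A. A Local Gaussian Approximation

**Lemma 2.** *There are $D\le L^2$, $\mu_0\in\mathcal P$, and orthonormal functions $\phi=(\phi_1,\dots,\phi_D)$ in $\mathcal F_n$, with $\int\phi\,d\lambda=0$ and $|\phi|\le L$, such that*

$$\theta(\mu)=\sqrt n\int\phi\,(g_\mu-g_{\mu_0})\,d\lambda,\qquad\Theta=\theta(\mathcal P)$$

*have the following properties.*

*(a) On $\mathcal Y_n$, we have $g_\mu-g_\nu=n^{-1/2}(\theta(\mu)-\theta(\nu))\cdot\phi+\tilde O(n^{-2})$ for all $\mu,\nu\in\mathcal P$.*

*(b) There is an ellipsoid $\mathcal E=\{\theta:\sum_k\theta_k^2/\alpha_k^2\le1\}$, with $O(\sqrt n)=\alpha_1\ge\dots\ge\alpha_D>0$, such that $\mathcal E\subset\operatorname{int}\Theta$ and $\Theta\subset2D\mathcal E$.*

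*(c) For $s\ge1/\tau$, the number $k(s)$ of indices with $\alpha_k\ge s$ satisfies*

$$r\big(n/(s^2\tau)\big)\le k(s)\le r\big(n\tau/s^2\big).$$

The proof is in Appendix A. We shall use the estimator

$$\hat\theta=n^{-1/2}\sum_{i=1}^n\Big(\phi(Y_i)-\int\phi\,g_{\mu_0}d\lambda\Big),\qquad \mathbb E|\hat\theta-\theta(\mu)|^2\le L^2\ \text{ under }(\mu W)^n.\tag{4}$$

For $\nu\in\mathcal P$, let $J_\nu=\int\phi\phi^{\mathsf T}g_\nu^{-1}d\lambda$ and $\Sigma_\nu=J_\nu^{-1}$. Their eigenvalues lie in $[1/L,L]$. Let $f_\nu$ be the density of $\mathsf N(0,\Sigma_\nu)$. With an independent $Z_0\sim\mathsf N(0,I_D)$, define

$$V_\nu=\theta(\nu)+n^{-1/2}\,\Sigma_\nu\sum_{i=1}^n\frac{\phi(Y_i)}{g_\nu(Y_i)}+n^{-1/10}Z_0.$$

**Lemma 3.** *The following statements hold uniformly over $\mu,\nu\in\mathcal P$ with $|\theta(\mu)-\theta(\nu)|\le\tau^5$.*

*(a) Under $(\mu W)^n$, the law of $V_\nu-\theta(\mu)$ is within total variation $n^{-1/6}$ of $\mathsf N(0,\Sigma_\nu)$.*

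*(b) If $x^n$ has empirical distribution $\mu$, then under $P_{x^n}$ this law is within total variation $n^{-1/6}$ of $\mathsf N(0,\Sigma_\nu^{1/2}(I-B)\Sigma_\nu^{1/2})$. Here $0\preceq B\prec I$ and $\operatorname{tr}B\le K$, and the density of this normal law is at most $Kf_\nu$.*

*(c) Given $\nu$ and disjoint sets $\mathcal D_m\subset\mathcal Y^n$, there are functions $\psi_m\ge0$ on $\mathbb R^D$, with $\sum_m\psi_m\le1$, such that for all these $\mu$ and all Borel sets $\mathcal A$, under $(\mu W)^n$,*

$$\mathbb P[Y^n\in\mathcal D_m,\ V_\nu\in\mathcal A]\le2\int_{\mathcal A}\psi_m(v)f_\nu(v-\theta(\mu))\,dv+3n^{-1/6}.$$

The proof is in Appendix B. Part (b) lets the converse handle arbitrary codewords, and part (c) lets it handle arbitrary decoders.

### B. Bounds Based on a Covering by Product Cells

Put $p=k(\tau^4)$ and $w=k(1/\tau)-p$. By Lemma 2(c) and (A3),

$$p\sim r_n,\qquad w=o(r_n).\tag{5}$$

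Write $v=(v',v'')$, where $v'$ consists of the first $p$ coordinates. Partition $\mathbb R^p$ into half-open cubes of side $\tau^2$. Retain the cubes $\mathcal Q_j$ that contain $\theta(\nu_j)'$ for some $\nu_j\in\mathcal P$, and fix such a $\nu_j$. Define the compact set

$$\mathcal U_j=\{\theta'':\theta\in\overline\Theta,\ \theta'\in\overline{\mathcal Q_j}\}.$$

The *cells* $\mathcal Q_j\times\mathcal U_j$ cover $\Theta$, and each has diameter $\tilde O(\tau^4)\le\tau^5$.

In cell $j$, let $Z=(Z',Z'')$ have density $f_j=f_{\nu_j}$, and factor it as $f_j(z)=f_j(z'|z'')f_j''(z'')$. Let $h_j$ be the conditional differential entropy $h(Z'|Z'')$. Then

$$\zeta_j(z):=\log f_j(z'|z'')+h_j=\tfrac12\big(p-|\Pi_j\Sigma_{\nu_j}^{-1/2}z|^2\big)\tag{6}$$

for an orthogonal projection $\Pi_j$ of rank $p$. Thus $\zeta_j(Z)$ has the law of $(p-\chi_p^2)/2$, with mean $0$ and variance $p/2$.

Let $c_j$ be the Shannon capacity of the channel $u\mapsto u+Z''$ with inputs in $\mathcal U_j$. If $p=D$, the second block is empty and $c_j=0$. Define

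$$b_j=p\log\tau^2-h_j+c_j,\qquad\Gamma_n=\log\sum_je^{b_j}.$$

There are at most $n^D$ cells, and $|b_j|=O(D\log n)$. Hence $\Gamma_n=\tilde O(1)$.

For a distribution $\pi$ on $\mathcal U_j$, let $q_\pi$ be the density of $U+Z''$ with $U\sim\pi$. Put $i_\pi(u,v'')=\log\big(f_j''(v''-u)/q_\pi(v'')\big)$. The next lemma shows that this information density fluctuates little, however large $c_j$ is.

**Lemma 4.** *For all $j$ and $\pi$, we have $\mathbb E\operatorname{Var}\big(i_\pi(U,U+Z'')\mid U\big)\le w+1$.*

*Proof.* Apply a linear map that makes $Z''$ standard normal. By Lemma 2(b), the inputs then lie within distance $\tilde O(1/\tau)\le1$ of a subspace of dimension $w$. The gradient of $z\mapsto i_\pi(u,u+z)$ is $u-\mathbb E[U\mid U+Z''=u+z]$. By the Gaussian Poincaré inequality, the expected variance is at most the minimum mean square error of estimating $U$. Projecting the observation onto the subspace gives mean square error at most $w+1$. ∎

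We also need a first-order estimate, which is proved in Appendix C.

**Lemma 5.** *There is a covering with $\log|\mathcal N|=\tilde O(1)$. Moreover,*

$$\log M^*(n,1/2)=\Big(\frac12+o(1)\Big)\int_1^nr(t)\frac{dt}t,$$

*and the integral is of order $r_n\log n$.*

The two principal bounds have the same centering $\Gamma_n$.

**Proposition 1 (achievability).** *For every fixed $\epsilon\in(0,1)$,*

$$\log M^*(n,\epsilon)\ge\Gamma_n+\sqrt{r_n/2}\,\Phi^{-1}(\epsilon)-o(\sqrt{r_n}).$$

*Also, $C_n\ge\Gamma_n-1$.*

**Proposition 2 (converse).** *For every fixed $\epsilon\in(0,1)$,*

$$\log M^*(n,\epsilon)\le\Gamma_n+\sqrt{r_n/2}\,\Phi^{-1}(\epsilon)+o(\sqrt{r_n}).$$

*Also, $C_n\le\Gamma_n+o(\sqrt{r_n})$.*

They are proved in Appendices D and E.

### C. Main Results

**Theorem 1.** *For a regular channel and every fixed $\epsilon\in(0,1)$,*

$$\log M^*(n,\epsilon)=C_n+\sqrt{\frac{r_n}2}\;\Phi^{-1}(\epsilon)+o(\sqrt{r_n}),$$

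*and*

$$C_n=\Big(\frac12+o(1)\Big)\int_1^nr(t)\frac{dt}t.$$

*In particular, the strong converse holds: $\log M^*(n,\epsilon)/C_n\to1$ for every $\epsilon\in(0,1)$.*

*Proof.* Propositions 1 and 2 give $C_n=\Gamma_n+o(\sqrt{r_n})$ and the first formula. Take $\epsilon=1/2$ and apply Lemma 5 to obtain the remaining claims. ∎

## IV. Explicit Results for Gaussian Permutation Channels

Let $W_x=\mathsf N(x,I_m)$. Other noise variances are handled by rescaling the input. Put

$$d=d(n)=\frac{\log n}{\log\log n}.$$

### A. Peak Constraint

For a compact set $\mathcal X\subset\mathbb R$, let $\omega_k$ be the least maximum modulus on $\mathcal X$ of a monic polynomial of degree $k$. The limit $\operatorname{cap}(\mathcal X)=\lim_k\omega_k^{1/k}$ is the logarithmic capacity of $\mathcal X$. For $[-A,A]$ we have $\omega_k=2(A/2)^k$ [17].

**Theorem 2.** *Restrict the inputs to a fixed compact set $\mathcal X\subset\mathbb R^m$. Suppose that $\mathcal X$ has nonempty interior, or that $m=1$ and $\operatorname{cap}(\mathcal X)>0$. Then, for every fixed $\epsilon\in(0,1)$,*

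$$\log M^*(n,\epsilon)=C_n+\sqrt{\frac{d^m}{2\,m!}}\;\Phi^{-1}(\epsilon)+o(d^{m/2}),\qquad C_n\sim\frac{(\log n)^{m+1}}{2\,(m+1)!\,(\log\log n)^m}.\tag{7}$$

*For $m=1$, moreover,*

$$C_n=\frac12\sum_{k\ge1}\log_+\frac{n\,\omega_k^2}{k!}+O(d^{3/2}).\tag{8}$$

*If $u_n$ is the positive solution of $u\log\big(u/(e\operatorname{cap}(\mathcal X)^2)\big)=\log n$, this gives*

$$C_n=\frac{u_n\log n}4+\frac{u_n^2}8+o(d^2).\tag{9}$$

*For an interval, the remainder in (9) is $O(d^{3/2})$.*

The proof is in Appendix F.

*Remark 2.* The first-order term and the dispersion do not depend on the noise level. For scalar inputs, (8) shows that halving the noise standard deviation gains $(\frac12\log2+o(1))d^2$ nats. This parallels the observation in [3] that the crossover probability of a binary symmetric channel matters only beyond the first order. Here the effect is unbounded, and it is larger than the effect of $\epsilon$.

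### B. Average Power Constraint

Let $m=1$ and $\mathcal X=\mathbb R$. Write $M^*(n,\epsilon,P)$ for the maximal code size when every codeword satisfies $\sum_ix_i^2\le nP$. Let $I_N(\ell)$ be the value of $C_N$ for the input set $[0,\ell]$, with $I_0(\ell)=0$. For integers $\ell\ge1$ and $s>0$, define

$$F_\ell(s)=\log\sum_{N\ge0}e^{I_N(\ell)-sN},\qquad a_\ell=\frac1\ell\int_0^\infty F_\ell(u^2)\,du,\qquad\kappa_\ell=3a_\ell^{2/3}.$$

**Theorem 3.** *The limit $\kappa=\lim_\ell\kappa_\ell$ exists, equals $\inf_\ell\kappa_\ell$, and satisfies $\frac32e^{-1/3}\le\kappa<\infty$. For all fixed $P>0$ and $\epsilon\in(0,1)$,*

$$\log M^*(n,\epsilon,P)=(\kappa+o(1))\,(nP)^{1/3}.$$

The proof is in Appendix G.

*Remark 3.* Without the permutation, both constraints give $\log M^*$ of order $n$. With it, one gives a power of $\log n$ and the other a power of $n$. The codes that approach Theorem 3 set all but $O(n^{1/3})$ symbols to zero. They encode the message in the positions of the remaining symbols, spread over a range of order $n^{1/3}$.

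## V. Conclusion

Regular noisy permutation channels obey a normal approximation whose block dispersion is half the effective rank. For Gaussian noise this gives the capacity and dispersion under a peak constraint. The peak-constrained capacities in turn determine the first-order behavior under an average power constraint.

Three questions are left open. The remainder in (8) is larger than the dispersion term, so we have no closed form for $C_n$ at the accuracy of (7). The numerical value of $\kappa$ and the second-order term in Theorem 3 are not determined. Finally, Theorem 1 does not cover kernels whose effective rank grows like a power of $n$.

## Appendix A: Proof of Lemma 2

For any orthonormal family $\phi$ in $\mathcal F_n$, the norm $|\phi(y)|$ is the largest value at $y$ of a unit vector in its span. Hence $|\phi|\le L$. Integrating $|\phi|^2$ gives $\dim\mathcal F_n\le L^2$.

Let $\bar{\mathsf P}$ and $\mathsf P$ be the orthogonal projections onto $\mathcal F_n$ and onto its mean-zero subspace. Choose $f\in\mathcal F_n$ such that $\Delta=g_x1_{\mathcal Y_n}-f$ is bounded by $2n^{-2}$. By (A2), the function $g_x1_{\mathcal Y_n}-\bar{\mathsf P}g_x=\Delta-\bar{\mathsf P}\Delta$ is uniformly $\tilde O(n^{-2})$. On $\mathcal Y_n$ we also have

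$$\bar{\mathsf P}g_x-\mathsf Pg_x=W_x(\mathcal Y_n)/\lambda(\mathcal Y_n)=1+O(n^{-4}).$$

Off $\mathcal Y_n$ we have $|g_x-1|\le G$. Therefore

$$g_\mu-1-\mathsf Pg_\mu=\tilde O(n^{-2})\quad\text{uniformly on }\mathcal Y_n\text{ and in }L^2(\lambda).\tag{10}$$

The set $\{\sqrt n\,\mathsf Pg_\mu:\mu\in\mathcal P\}$ is convex and has diameter $O(\sqrt n)$. Let $D$ be its dimension. By John's theorem [18], its closure contains an ellipsoid whose dilate by $D$ about its center contains the set. Shrink this ellipsoid by a factor $2$, so that it lies in the relative interior. Write its center as $\sqrt n\,\mathsf Pg_{\mu_0}$, and let $\phi_k$ be its principal directions. This gives (b), and (10) gives (a).

Every $g_x$ is within $2Ds/\sqrt n+\tilde O(n^{-2})\le s\sqrt{\tau/n}$ of

$$1+\mathsf Pg_{\mu_0}+\operatorname{span}(\phi_1,\dots,\phi_{k(s)}).$$

This proves the first inequality in (c).

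For the second, suppose that an affine subspace of dimension less than $k(s)$ passes within $s/\sqrt{n\tau}$ of every $g_x$. Some unit vector $f$ in the span of $\phi_1,\dots,\phi_{k(s)}$ is orthogonal to its direction space. The values $\int fg_\mu\,d\lambda$ then lie in an interval of length $2s/\sqrt{n\tau}$. By (b), they fill an interval of length at least $2s/\sqrt n$, a contradiction. ∎

## Appendix B: Proof of Lemma 3

We drop the subscript $\nu$ from $J,\Sigma,f,V$. Put $u=\theta(\mu)-\theta(\nu)$ and $s=\phi/g_\nu$. The quantities $D$, $|u|$, $\sup|s|$, $|J|$ and $|\Sigma|$ are all at most $n^{o(1)}$. By Lemma 2(a) and $\int\phi\,d\lambda=0$,

$$\mathbb E_{\mu W}\,s=n^{-1/2}Ju+O(n^{-2+o(1)}),\qquad\mathbb E_{\mu W}\,ss^{\mathsf T}=J+O(n^{-1/2+o(1)}).\tag{11}$$

Hence $\Omega=\operatorname{Cov}_{\mu W}(s)$ equals $J+O(n^{-1/2+o(1)})$.

*Parts (a) and (b).* The statistic $V$ is symmetric, so in (b) we may compute its law under $\prod_iW_{x_i}$. In both cases, $V-\theta(\nu)-n^{-1/10}Z_0$ is a sum of $n$ independent vectors of norm at most $n^{-1/2+o(1)}$.

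For every Borel set $\mathcal A$, the function $v\mapsto\mathbb P[v+n^{-1/10}Z_0\in\mathcal A]$ has third derivatives bounded by $Cn^{3/10}$ in all unit directions. Replace the summands one at a time by normal vectors with the same mean and covariance. By Taylor's formula, the probability of $\{V\in\mathcal A\}$ changes in total by at most

$$n\cdot n^{3/10}\cdot n^{-3/2+o(1)}=n^{-1/5+o(1)}.$$

So $V$ is within this total variation distance of the normal law with its own mean and covariance. By (11), the mean is $\theta(\mu)+O(n^{-3/2+o(1)})$ in both cases.

In dimension $n^{o(1)}$, and for covariances bounded below by $n^{-o(1)}I$, Pinsker's inequality shows that changing the mean and covariance by $O(n^{-1/5})$ costs at most $n^{-1/5+o(1)}$ in total variation. In case (a), the covariance is $\Sigma\Omega\Sigma+n^{-1/5}I=\Sigma+O(n^{-1/5})$. This proves (a).

For (b), put $\tilde s=\Omega^{-1/2}(s-\mathbb E_{\mu W}s)$ and $B=\operatorname{Cov}_{X\sim\mu}(W_X\tilde s)$, where $W_x\tilde s=\int\tilde s\,dW_x$. The law of total covariance gives $0\preceq B\preceq I$ and

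$$\operatorname{Cov}V=\Sigma\Omega^{1/2}(I-B)\Omega^{1/2}\Sigma+n^{-1/5}I=\Sigma^{1/2}(I-B)\Sigma^{1/2}+O(n^{-1/5}).$$

Here we used $|\Omega^{1/2}-J^{1/2}|\le|\Omega-J|^{1/2}$. The components of $\tilde s$ are orthonormal in $L^2(\mu W)$. Bessel's inequality gives $|W_x\tilde s|^2\le\int g_x^2/g_\mu\,d\lambda\le K_0$, so $\operatorname{tr}B\le K_0$.

Let $c=1/(2K_0)$. Since $\int G^{-1}d\lambda\ge1/K_0$, we can write $W_x=cQ_0+(1-c)W_x'$ with probability measures $Q_0$ and $W_x'$, where $Q_0$ does not depend on $x$. If $\mathbb E_{\mu W}h^2=1$, then

$$\operatorname{Var}_\mu(W_Xh)=(1-c)^2\operatorname{Var}_\mu(W_X'h)\le(1-c)^2\,\mathbb E_\mu W_X'(h^2)\le1-c.$$

Thus $B\preceq(1-c)I$, and the total variation bound follows as in (a). The ratio of the normal density in (b) to $f$ is at most $\det(I-B)^{-1/2}\le e^{K_0/(2c)}$.

*Part (c).* Let $\mathcal G$ be the event that all $Y_i$ lie in $\mathcal Y_n$, that $|Z_0|\le n^{1/20}$, and that

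$$\Big|\frac1n\sum_is(Y_i)s(Y_i)^{\mathsf T}-J\Big|\le n^{-1/4}.$$

This event does not depend on $\mu$. By (A2), the Gaussian tail bound, (11) and Chebyshev's inequality, it fails with probability at most $n^{-1/6}$ under $(\mu W)^n$.

On $\mathcal Y_n$ we have $g_\mu/g_\nu=1+n^{-1/2}u\cdot s+O(n^{-2+o(1)})$. Expanding the logarithm shows that, on $\mathcal G$,

$$\sum_i\log\frac{g_\mu}{g_\nu}(Y_i)=n^{-1/2}\sum_iu\cdot s(Y_i)-\tfrac12u^{\mathsf T}Ju+o(1)=\log R(V)+o(1),$$

where $R(v)=f(v-\theta(\mu))/f(v-\theta(\nu))$. The second equality uses $n^{-1/10}|u^{\mathsf T}JZ_0|=o(1)$.

Write $\mathbb P_\mu$ and $\mathbb P_\nu$ for the two i.i.d. laws, including $Z_0$. Set $\psi_m(v)=\mathbb P_\nu[Y^n\in\mathcal D_m\mid V=v,\mathcal G]$. Changing measure twice,

$$\begin{aligned}\mathbb P_\mu[Y^n\in\mathcal D_m,\ V\in\mathcal A,\ \mathcal G]&\le(1+o(1))\,\mathbb E_\nu\big[1_{\mathcal G}1_{\mathcal A}(V)\psi_m(V)R(V)\big]\\&\le2\,\mathbb E_\mu\big[1_{\mathcal A}(V)\psi_m(V)\big].\end{aligned}$$

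Apply (a) to the last expectation and add the probability that $\mathcal G$ fails. ∎

## Appendix C: Proof of Lemma 5

Lemma 2(a) and (A2) give

$$\chi^2(\mu W\|\nu W)=\tilde O\big(n^{-1}|\theta(\mu)-\theta(\nu)|^2+n^{-4}\big).$$

Place a grid of mesh $1/\tau$ on the first $p+w$ coordinates. Points of $\Theta$ in the same grid box are within $\tilde O(1/\tau)$ of each other. One representative from each occupied box therefore gives a covering, and

$$\log|\mathcal N|\le\sum_{k\le p+w}\log(6D\tau\alpha_k)\le\sum_k\log_+\alpha_k+O(r_n\log\tau)=\tilde O(1).$$

Next take a maximal $\tau$-separated subset of $\{\theta\in\mathcal E:\theta''=0\}$. By volume, it has at least $\prod_{k\le p}(\alpha_k/\tau)$ points. Send each point by an i.i.d. input with that parameter, and decode to the point nearest to $\hat\theta$. By (4), the error probability tends to zero. Since $\sum_{k>p}\log_+\alpha_k\le4w\log\tau$, this construction and Lemma 1 give

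$$\log M^*(n,1/2)=\sum_k\log_+\alpha_k+O(r_n\log\tau).$$

The sum equals $\int_1^\infty k(s)\,ds/s$. By Lemma 2(c), it lies between $\frac12\int_0^{n/\tau}r(t)\,dt/t$ and $\frac12\int_0^{n\tau}r(t)\,dt/t$. We have $r(t)=0$ for $t\le1/K_0$. So the sum is $\frac12\int_1^nr(t)\,dt/t+O(r_n\log\tau)$.

Finally, there is a constant $a>0$ such that $r(n^{1-a})\ge r_n/2$ for large $n$. Otherwise a subsequence with $a\to0$ would contradict (A3). The integral is therefore of order $r_n\log n$, which dominates $r_n\log\tau$. ∎

## Appendix D: Proof of Proposition 1

*Step 1: A contraction of every cell is available to the encoder.* Let $\rho=1-1/\tau$. Given $\tilde\theta\in\overline{\mathcal Q_j}\times\mathcal U_j$, choose $\theta\in\overline\Theta$ with $\theta'\in\overline{\mathcal Q_j}$ and $\theta''=\tilde\theta''$. The vector $z=\rho\tau(\tilde\theta-\theta)$ is supported on the first $p$ coordinates and has length at most $\tau^3\sqrt D\le\tau^4$. Hence $z\in\mathcal E\subset\operatorname{int}\Theta$. By convexity,

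$$\rho\tilde\theta=\rho\theta+(1-\rho)z\in\operatorname{int}\Theta.$$

So there is $\mu\in\mathcal P$ with $\theta(\mu)=\rho\tilde\theta$. The contracted cells form a compact subset of $\operatorname{int}\Theta$, which lies in a polytope with vertices in $\Theta$. We can therefore choose $\mu$ as a measurable function of $\tilde\theta$.

*Step 2: Simulation of the union of Gaussian channels.* Let $\pi_j$ achieve the capacity $c_j$. Such a distribution exists because $\mathcal U_j$ is compact. The capacity conditions [16] give $\mathbb E[i_{\pi_j}(U,U+Z'')\mid U]=c_j$ almost surely.

Draw $j$ with probability $e^{b_j-\Gamma_n}$. Given $j$, draw $U\sim\pi_j$. Independently, draw $\xi$ uniformly from the cube of side $\tau^2-2\tau$ concentric with $\mathcal Q_j$. Let $\tilde\theta=(\xi,U)$ and $S=(j,\tilde\theta)$. Send $n$ i.i.d. symbols from the distribution $\mu$ of Step 1.

The receiver lets $\hat j$ index the retained cube containing $\hat\theta'/\rho$, with a fixed default if there is none. By (4), $\mathbb P[\hat j\ne j]=\tilde O(\tau^{-2})$. With $\tilde\nu_j=\rho\nu_j+(1-\rho)\mu_0$, the receiver forms

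$$O=\big(\hat j,\ V_{\tilde\nu_{\hat j}}/\rho\big).$$

We have $\theta(\tilde\nu_j)=\rho\,\theta(\nu_j)$ and $\rho^{-2}\Sigma_{\tilde\nu_j}=\Sigma_{\nu_j}+\tilde O(1/\tau)$. By Lemma 3(a) and Pinsker's inequality, the law of $(S,O)$ is within total variation $\tilde O(1/\tau)$ of the *ideal* law, in which $O=(j,\tilde\theta+Z)$ with $Z\sim f_j$.

*Step 3: The information density.* Let $\iota$ be the information density of the ideal law, equal to $-\infty$ when the two cell indices differ. It is a metric. Extending the integral over $\xi$ to all of $\mathbb R^p$ shows that the ideal output density given $j$ is at most $(\tau^2-2\tau)^{-p}q_{\pi_j}(v'')$. Since $p/\tau\to0$, under the ideal law we have

$$\iota\ge\iota_0:=\Gamma_n+\zeta_j(Z)+\big(i_{\pi_j}(U,U+Z'')-c_j\big)-o(1),$$

with a deterministic $o(1)$. The term in parentheses has mean zero. By Lemma 4, its variance is at most $w+1=o(r_n)$. By (5) and (6), $(\iota_0-\Gamma_n)/\sqrt{r_n/2}$ converges in distribution to $\mathsf N(0,1)$.

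Fix $\delta\in(0,\epsilon/2)$. Apply (1) to the actual channel with the metric $\iota$ and

$$\gamma=\Gamma_n+\sqrt{r_n/2}\,\Phi^{-1}(\epsilon-2\delta).$$

The error probability is at most $\epsilon-\delta+o(1)$. Letting $\delta\to0$ proves the first claim.

For the second claim, $\log((1+e^\iota)/2)$ is also a metric. By (2) and data processing,

$$C_n\ge\mathbb E\min\{\max\{\iota,0\},\sqrt\tau\}-\log2.$$

Passing to the ideal law changes this expectation by $\tilde O(\tau^{-1/2})$. Under the ideal law it is at least $\mathbb E\iota_0-\tau^{-1/2}\mathbb E\iota_0^2$. This is $\Gamma_n-o(1)$, because $\mathbb E\iota_0^2=\tilde O(1)$. ∎

## Appendix E: Proof of Proposition 2

*Step 1: A bound for arbitrary codes.* Let $\delta\ge n^{-1/20}$ and $\beta>4\delta$. Suppose that $t$ satisfies

$$\mathbb P[\zeta_j(\tilde Z)>t]\le\beta-4\delta\tag{12}$$

for every $j$ and every normal vector $\tilde Z$ of the form in Lemma 3(b) with $\nu=\nu_j$. We claim that

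$$\log M^*(n,1-\beta)\le\Gamma_n+t+\sqrt{K(w+1)/\delta}+\log(5K/\delta^3).\tag{13}$$

Take a code of size $M$ with average success probability at least $\beta$. At least $\delta M$ codewords have success probability at least $\beta-\delta$, and we keep only those. Let $\mu_m$ be the empirical distribution of codeword $m$, and put $\theta_m=\theta(\mu_m)$.

Fix a cell $j$ containing $M_j\ge1$ of the points $\theta_m$. Let $\pi$ be the empirical distribution of their second blocks. Let $\bar i_m$ and $\sigma_m^2$ be the mean and variance of $i_\pi(\theta_m'',\theta_m''+Z'')$. Averaged over these codewords, $\bar i_m$ is a mutual information and is at most $c_j$. By Lemma 4, the average of $\sigma_m$ is at most $\sqrt{w+1}$.

Let $\mathcal A_m$ be the set of $v=\theta_m+z$ such that

$$|z|\le\tau,\qquad\zeta_j(z)\le t,\qquad i_\pi(\theta_m'',v'')\le\bar i_m+\sigma_m\sqrt{K/\delta}.$$

For $z=\tilde Z$, the first condition fails with probability at most $1/n$, and the second with probability at most $\beta-4\delta$. The third fails with probability at most $\delta$, by Chebyshev's inequality and the density bound in Lemma 3(b). Hence, when codeword $m$ is sent,

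$$\mathbb P[Y^n\in\mathcal D_m,\ V_{\nu_j}\in\mathcal A_m]\ge2\delta-n^{-1}-n^{-1/6}\ge\delta.$$

By (3), this event has probability at least $\delta^2/K$ under $(\mu_mW)^n$. Since $n^{-1/6}=o(\delta^2)$, Lemma 3(c) gives

$$\int_{\mathcal A_m}\psi_m(v)f_j(v-\theta_m)\,dv\ge\frac{\delta^2}{4K}.$$

Let $q(v)$ be the product of $q_\pi(v'')$ and the uniform density on the cube of side $\tau^2+2\tau$ concentric with $\mathcal Q_j$. On $\mathcal A_m$,

$$\log\frac{f_j(v-\theta_m)}{q(v)}\le\gamma_m:=p\log(\tau^2+2\tau)-h_j+t+\bar i_m+\sigma_m\sqrt{K/\delta}.$$

Summing over the codewords of the cell, we obtain

$$1\ge\sum_m\int\psi_mq\ge\frac{\delta^2}{4K}\sum_me^{-\gamma_m}.$$

Jensen's inequality and $p/\tau\to0$ now give

$$\log M_j\le b_j+t+\sqrt{K(w+1)/\delta}+\log(5K/\delta^2).$$

Since $\sum_jM_j\ge\delta M$, this proves (13).

*Step 2: Two choices of $t$.* By (6), $\zeta_j(\tilde Z)$ has the law of

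$$\frac12\sum_{k\le p}(1-Z_k^2)+\frac12\sum_{k\le p}\beta_kZ_k^2.$$

Here the $Z_k$ are independent standard normal variables, and the $\beta_k\ge0$ are the eigenvalues of $\Pi_jB\Pi_j$ on the range of $\Pi_j$. Their sum is at most $K$. Thus $\zeta_j(\tilde Z)/\sqrt{r_n/2}$ converges in distribution to $\mathsf N(0,1)$, uniformly in $j$ and $B$.

For $\beta=1-\epsilon$ and small fixed $\delta$, condition (12) therefore holds with $t=\sqrt{r_n/2}\,\Phi^{-1}(\epsilon+5\delta)$. Use (5) and let $\delta\to0$. This proves the first claim of the proposition.

For any $\beta\ge5n^{-1/20}$, take $\delta=\beta/5$ and $t=\sqrt{3Kp/\beta}$. Then (12) follows from Chebyshev's inequality and the density bound. Hence, uniformly in this range,

$$\log M^*(n,1-\beta)\le\Gamma_n+C\sqrt{r_n/\beta}.\tag{14}$$

*Step 3: The mutual information.* Take any sequence of input distributions. Let $\iota_n$ be the information density of $(X^n,Y^n)$, and put

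$$\gamma_n(\beta)=\sup\{\gamma:\mathbb P[\iota_n>\gamma]\ge\beta\}.$$

Then $I(X^n;Y^n)=\int_0^1\gamma_n(\beta)\,d\beta$. By (1),

$$\gamma_n(\beta)\le\log M^*(n,1-\beta+\delta)+\log(1/\delta),\qquad0<\delta<\beta.\tag{15}$$

First take $\delta=\beta/2$. Lemmas 1 and 5 give $\gamma_n(\beta)\le\tilde O(1)+5\log(1/\beta)$. So the range $\beta<n^{-1/30}$ contributes at most $o(1)$ to $\int(\gamma_n-\Gamma_n)\,d\beta$. On the remaining range, (14) bounds $(\gamma_n(\beta)-\Gamma_n)/\sqrt{r_n/2}$ above by the integrable function $C\beta^{-1/2}$.

For each fixed $\beta$, the upper limit of this ratio is at most $\Phi^{-1}(1-\beta)$, by (15) with $\delta\to0$ and the first claim. The reverse Fatou lemma gives

$$\limsup_{n\to\infty}\frac{I(X^n;Y^n)-\Gamma_n}{\sqrt{r_n/2}}\le\int_0^1\Phi^{-1}(1-\beta)\,d\beta=0.$$

The input distributions were arbitrary, so the second claim follows. ∎

## Appendix F: Proof of Theorem 2

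Let $|x|\le A$ on $\mathcal X$, and take $\lambda=\mathsf N(0,I_m)$. Let $H_{\mathbf k}$ be the orthonormal Hermite polynomials, indexed by multi-indices $\mathbf k$ of total degree $|\mathbf k|$. Then

$$g_x(y)=e^{x\cdot y-|x|^2/2}=\sum_{\mathbf k}\frac{x^{\mathbf k}}{\sqrt{\mathbf k!}}H_{\mathbf k}(y).$$

We use two standard facts [19]. Hypercontractivity states that $\|f\|_{L^q}\le(q-1)^{k/2}\|f\|$ for $q\ge2$ and polynomials $f$ of degree at most $k$. Mehler's formula states that, for $0<\rho<1$,

$$\sum_{\mathbf k}\rho^{|\mathbf k|}H_{\mathbf k}(y)^2=(1-\rho^2)^{-m/2}e^{\rho|y|^2/(1+\rho)}.$$

*Step 1: Conditions (A1) and (A2).* Take $G(y)=e^{A|y|+A^2/2}$ and $\mathcal Y_n=\{|y|\le4\sqrt{\log n}\}$. All the conditions on $G$ follow from Gaussian tail bounds. Let $\mathcal F_n$ consist of the polynomials of degree at most $5d$, multiplied by $1_{\mathcal Y_n}$.

The coefficient of $z^k$ in the entire function $\exp(z\,x\cdot y-z^2|x|^2/2)$ is a polynomial in $y$ of degree at most $k$. For $|z|=\sqrt d$ and $y\in\mathcal Y_n$, the function is bounded by $n^{o(1)}$. By Cauchy's estimates, the terms with $k>5d$ contribute at most $n^{o(1)}d^{-5d/2}=n^{-5/2+o(1)}$ at $z=1$. This is the required approximation.

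Let $f$ be a polynomial of degree at most $5d$. Mehler's formula with $\rho=1/\log\log n$ gives, on $\mathcal Y_n$,

$$f(y)^2\le C\rho^{-5d}n^{16\rho}\|f\|^2=n^{o(1)}\|f\|^2.$$

Hypercontractivity with $q=4$ gives $\int_{\mathcal Y\setminus\mathcal Y_n}f^2d\lambda\le3^{5d}n^{-2}\|f\|^2\le\|f\|^2/2$. These two bounds complete (A2).

*Step 2: The effective rank.* Fix $b\in(0,1)$. The part of $g_x$ of degree $k$ has squared norm $|x|^{2k}/k!$. The parts of degree above $(1+b)d(t)$ therefore have total squared norm at most $t^{-1-b+o(1)}$. This gives

$$r(t)\le(1+o(1))(1+b)^md(t)^m/m!.$$

For the lower bound, the Bernstein–Walsh inequality [17] and Cauchy's estimates show that every coefficient of a polynomial of degree at most $k$ is bounded by $C^k$ times its maximum modulus on $\mathcal X$. When $m>1$, apply the inequality in each variable on a cube contained in $\mathcal X$.

Let $k=\lfloor(1-b)d(t)\rfloor$ and $N_k=\binom{k+m}m-1$. Suppose that $r(t)<N_k$. Then some unit vector $\sum_{1\le|\mathbf k|\le k}c_{\mathbf k}H_{\mathbf k}$ is orthogonal to the direction space of an approximating subspace. The polynomial $\sum c_{\mathbf k}x^{\mathbf k}/\sqrt{\mathbf k!}$ is within $t^{-1/2}$ of a constant on $\mathcal X$, so its coefficients are at most $t^{-1/2+o(1)}$ in modulus. But one of them has modulus at least $(N_k\,k!)^{-1/2}=t^{-(1-b)/2+o(1)}$. This is impossible for large $t$.

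Thus $r(t)\sim d(t)^m/m!$. Condition (A3) follows, and Theorem 1 gives (7).

*Step 3: The upper bound in (8).* Let $m=1$, and denote the main term of (8) by $\Psi_n$. By (7), it suffices to estimate $\log M^*(n,1/2)$. Put $\vartheta_k(\mu)=\int x^kd\mu/\sqrt{k!}$. Hölder's inequality with exponents $1+k^{-1/2}$ and $1+k^{1/2}$, followed by hypercontractivity, gives

$$\int H_k^2\,G\,d\lambda\le e^{C\sqrt k}.\tag{16}$$

Since $1/g_\nu\le G$, it follows that

$$\chi^2(\mu W\|\nu W)^{1/2}\le\sum_{k\ge1}e^{C\sqrt k}\,|\vartheta_k(\mu)-\vartheta_k(\nu)|.$$

The terms with $k>5d$ sum to at most $n^{-5/2+o(1)}$. Place a grid of mesh $\delta=n^{-1/2}e^{-C'\sqrt d}$ on the coordinates $k\le5d$. For a large constant $C'$, representatives of the occupied boxes form a covering.

A monic polynomial attaining $\omega_k$ has its zeros in $[-A,A]$. Its coefficient of $x^{k-i}$ is therefore at most $\binom kiA^i$ in modulus. Suppose that the first $k-1$ coordinates of $\mu$ and $\nu$ differ by at most $\delta$. Integrating this polynomial against $\mu-\nu$ gives

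$$|\vartheta_k(\mu)-\vartheta_k(\nu)|\le\frac{2\omega_k}{\sqrt{k!}}+\delta\sum_{i=1}^k\binom kiA^i\sqrt{\frac{(k-i)!}{k!}}\le\frac{2\omega_k}{\sqrt{k!}}+\delta e^{A\sqrt k}.$$

Counting the occupied boxes one coordinate at a time,

$$\log|\mathcal N|\le\sum_{k\le5d}\log\Big(2+e^{A\sqrt k}+\frac{2\omega_k}{\delta\sqrt{k!}}\Big)\le\Psi_n+O(d^{3/2}).\tag{17}$$

Lemma 1 gives the upper bound.

*Step 4: The lower bound in (8).* Since $\omega_{k+1}\le A\omega_k$, for large $n$ the inequality $n\omega_k^2\ge k!$ holds exactly on an initial range $k\le k_n$, with $k_n=O(d)$.

Choose $x_0\in\mathcal X$, and then choose $x_k\in\mathcal X$ successively so that $\prod_{i<k}|x_k-x_i|\ge\omega_k$. By the Vandermonde formula, the mixtures of $x_0,\dots,x_{k_n}$ fill a simplex in the coordinates $\vartheta_1,\dots,\vartheta_{k_n}$ whose volume is at least

$$\frac1{k_n!}\prod_{k\le k_n}\frac{\omega_k}{\sqrt{k!}}.$$

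Take a maximal subset that is separated by $\delta'=n^{-1/2}e^{C'\sqrt d}$ in the maximum norm. Its size is at least this volume divided by $(2\delta')^{k_n}$, so its log size is at least $\Psi_n-O(d^{3/2})$.

Under $(\mu W)^n$, the statistic $n^{-1}\sum_iH_k(Y_i)$ has mean $\vartheta_k(\mu)$. By (16), its variance is at most $e^{C\sqrt k}/n$. For large $C'$, nearest-point decoding has vanishing error. This proves (8).

*Step 5: The closed form.* Put $c=\operatorname{cap}(\mathcal X)$. By Stirling's formula,

$$\log(n\omega_k^2/k!)=\log n-k\log\frac k{ec^2}+o(k),$$

and the error is $O(\log(k+1))$ for an interval. Only $k=O(d)$ contribute to $\Psi_n$. Replacing the sum by an integral costs $O(\log n)$, and

$$\frac12\int_0^{u_n}\Big(\log n-k\log\frac k{ec^2}\Big)dk=\frac{u_n\log n}4+\frac{u_n^2}8.$$

This proves (9) with both stated remainders. ∎

## Appendix G: Proof of Theorem 3

We regard inputs and outputs as multisets and put $E=nP$. Implied constants may depend on $\ell$, $P$ and $\epsilon$.

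*Step 1: Properties of $F_\ell$.* Let $\xi$ be a random multiset in $[0,\ell]$ of bounded size. Let $\eta$ be obtained by adding independent standard normal noise to each point. Since $|\eta|=|\xi|$, we have $I(\xi;\eta)=H(|\xi|)+I(\xi;\eta\mid|\xi|)$. Optimizing first at each size, and then over the law of the size, gives

$$F_\ell(s)=\sup_\xi\big\{I(\xi;\eta)-s\,\mathbb E|\xi|\big\}.\tag{18}$$

Telling the receiver the unit interval from which each point came splits the channel into $\ell$ parallel channels. Hence

$$F_\ell(s)\le\ell F_1(s).\tag{19}$$

We have $I_N(\ell)\le NI_1(\ell)\le N\log(1+\ell)$. By Theorem 2, also $I_N(\ell)=O(\log^2(N+2))$. Thus $F_\ell(s)=O(\log^2(2/s))$ for $s\le1$, and $F_\ell(s)=O(e^{-s})$ for $s\ge1$. In particular, $a_\ell<\infty$.

Sorting the outputs loses at most $\log N!$ nats, as in [8]. Independent uniform inputs therefore give

$$I_N(\ell)\ge N\log\frac\ell{\sqrt{2\pi e}}-\log N!.$$

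Summing the series gives $F_\ell(s)\ge\ell e^{-s}/\sqrt{2\pi e}$. Hence

$$a_\ell\ge(8e)^{-1/2},\qquad\kappa_\ell\ge\tfrac32e^{-1/3}.\tag{20}$$

*Step 2: Converse.* Fix $\ell$, and consider the $O(\sqrt n)$ intervals $[j\ell,(j+1)\ell)$ that meet $[-\sqrt E,\sqrt E]$. Let $\xi_j$ be the part of the codeword in interval $j$. Give the receiver the noisy versions $\eta_j$ separately, which cannot increase the optimal error probability. Write $P_{\xi_j}$ for the conditional law of $\eta_j$.

Put $\beta=(1-\epsilon)/2$. In a code of size $M$ and average error at most $\epsilon$, at least $\beta M$ codewords have success probability at least $\beta$. Keep those, and let $Q_j$ be the law of $\eta_j$ under a uniformly chosen remaining message.

By (17), the inputs in one interval have a covering of log size $O(\log^2n)$. It is also a covering at every blocklength $N\le n$. Average the mixtures of Lemma 1 over $0\le N\le n$. The resulting law $\bar Q_j$ satisfies

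$$P_{\xi_j}(\mathcal A)^4\le e^{O(\log^2n)}\bar Q_j(\mathcal A)$$

for all inputs of size at most $n$ and all events $\mathcal A$.

Let $Q_j'=(1-1/n)Q_j+\bar Q_j/n$ and $i_j=\log(dP_{\xi_j}/dQ_j')(\eta_j)$. Applying the last inequality to $\{i_j>z\}$ gives, for each message,

$$\mathbb P[i_j>z]^3\le e^{O(\log^2n)-z}.$$

Also $\mathbb P[i_j<-z]\le e^{-z}$. Thus $\operatorname{Var}i_j=O(\log^4n)$. Given the message $m$, the $i_j$ are independent. By Chebyshev's inequality, with probability at least $1-\beta/2$,

$$\sum_ji_j\le\gamma_m:=\sum_j\mathrm{KL}\big(P_{\xi_j(m)}\|Q_j'\big)+O(n^{1/4}\log^2n).$$

So the decoding set of $m$ has probability at least $\frac\beta2e^{-\gamma_m}$ under $\prod_jQ_j'$. Sum over $m$, apply Jensen's inequality, and use $Q_j'\ge(1-1/n)Q_j$. We obtain

$$\log M\le\sum_jI(\xi_j;\eta_j)+o(n^{1/3}).$$

Let $x_j$ be the distance from interval $j$ to the origin. Each value $0,\ell,2\ell,\dots$ occurs at most twice. For $t>0$, apply (18) with $s=tx_j^2+1/n$. The power constraint and the monotonicity of $F_\ell$ give

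$$\sum_jI(\xi_j;\eta_j)\le tE+1+2F_\ell(1/n)+2\sum_{i\ge1}F_\ell(ti^2\ell^2)\le tE+2a_\ell t^{-1/2}+O(\log^2n).$$

Taking $t=(a_\ell/E)^{2/3}$, and then the best $\ell$, proves

$$\limsup_{n\to\infty}E^{-1/3}\log M^*(n,\epsilon,P)\le\inf_\ell\kappa_\ell.\tag{21}$$

*Step 3: A fixed number of points per interval.* Define

$$\tilde F_\ell(s)=\max_{0\le N\le\ell^2}\{I_N(\ell)-sN\},\qquad\ell'=\ell+2\sqrt\ell,\qquad\tilde a_\ell=\frac1{\ell'}\int_0^\infty\tilde F_\ell(u^2)\,du.$$

By (19), $I_N(\ell)\le\ell F_1(s/2)+sN/2$. For fixed $s>0$ and large $\ell$, the terms with $N>\ell^2$ in the series for $e^{F_\ell(s)}$ therefore sum to at most $1$. It follows that $0\le F_\ell(s)-\tilde F_\ell(s)\le\log(\ell^2+2)$. By (19) and dominated convergence,

$$\tilde a_\ell-a_\ell\to0\qquad(\ell\to\infty).\tag{22}$$

Let $N(s)$ be the least maximizer in $\tilde F_\ell(s)$. It is a nonincreasing step function that vanishes for $s>\log(1+\ell)$, and $\tilde F_\ell'=-N$ almost everywhere. Integration by parts gives

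$$2\int_0^\infty u^2N(u^2)\,du=\int_0^\infty\tilde F_\ell(u^2)\,du.\tag{23}$$

*Step 4: The random code.* Fix a large $\ell$. Divide the line into slots $[j\ell',(j+1)\ell')$. Now let $x_j$ be the supremum of $|x|$ over slot $j$. Set $N_j=N(tx_j^2)$ if $x_j\ge\log n$, and $N_j=0$ otherwise. Call a slot *active* if $N_j>0$.

For $t$ of order $n^{-2/3}$, Riemann sums and (23) give

$$\sum_jx_j^2N_j=(\tilde a_\ell+o(1))\,t^{-3/2},\qquad\sum_jI_{N_j}(\ell)=(3\tilde a_\ell+o(1))\,t^{-1/2}.$$

Choose $t=(1+o(1))(\tilde a_\ell/E)^{2/3}$ so that the first sum is at most $E$. The number $J$ of active slots tends to infinity and satisfies

$$J\le\frac{2\sqrt{\log(1+\ell)}}{\ell'}\,t^{-1/2}.$$

Independently in each active slot, draw a multiset $\xi_j$ of $N_j$ points in the central interval of length $\ell$. Choose its law so that $I(\xi_j;\eta_j)\ge I_{N_j}(\ell)-1$. This uses $O(n^{1/3})$ symbols. Set all other symbols to zero. Every realization satisfies the power constraint.

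*Step 5: Decoding.* Let $\iota_j$ be the information density of $(\xi_j,\eta_j)$, equal to $-\infty$ on outputs of the wrong size. Define the metric

$$\Lambda_j=\log\frac{1+\exp(\min\{\iota_j,\ell^4\})}2\in[-\log2,\ \ell^4].$$

Let $P_0$ be the output law when all $N_j$ points sit at one endpoint of the central interval. By data processing, $1+\chi^2(P_{\xi_j}\|P_0)\le e^{N_j\ell^2}\le e^{\ell^4}$. Apply Markov's inequality to $dP_{\xi_j}/dP_0$ and to the density of $P_0$ with respect to the law of $\eta_j$. This gives $\mathbb P[\iota_j>\ell^4+2z]\le2e^{-z}$. Truncation at $\ell^4$ thus costs at most $4$ in expectation, and

$$\mathbb E\,\Lambda_j(\xi_j,\eta_j)\ge I_{N_j}(\ell)-6.$$

The receiver does not observe $\eta_j$. It uses the multiset $\hat\eta_j$ of received points lying in slot $j$. Since the $\xi_j$ are independent, the sum $\sum_j\Lambda_j(\xi_j,\hat\eta_j)$ over active slots is a metric for the permutation channel.

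With probability tending to one, no zero symbol reaches an active slot. Each other symbol leaves its slot with probability at most $2e^{-\ell/2}$, independently given the input. So with probability tending to one, at most $3\ell^2e^{-\ell/2}J$ symbols leave their slots. Each affects at most two slots, and each affected slot changes the metric by at most $\ell^4+1$. For large $\ell$, the total change is at most $J$.

The variables $\Lambda_j(\xi_j,\eta_j)$ are bounded and independent. Chebyshev's inequality therefore shows that, with probability tending to one,

$$\sum_j\Lambda_j(\xi_j,\hat\eta_j)>\sum_jI_{N_j}(\ell)-8J.$$

By (1),

$$\liminf_{n\to\infty}E^{-1/3}\log M^*(n,\epsilon,P)\ge3\tilde a_\ell^{2/3}-\frac{16\sqrt{\log(1+\ell)}}{\ell'\,\tilde a_\ell^{1/3}}.$$

Let $\ell\to\infty$ and use (20) and (22). The left side is then at least $\limsup_\ell\kappa_\ell$. Comparison with (21) shows that $\kappa_\ell$ converges to its infimum $\kappa$, and that $E^{-1/3}\log M^*(n,\epsilon,P)\to\kappa$. ∎
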